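# Reshuffling the Deck: Gaussian Rank Bounds Approximate Extent Quasi-Polynomially

Claude

*Autonomous unpublished manuscript*

## Abstract

A superposition of fermionic Gaussian states has two natural costs. Its *rank*, the number of terms, sets the cost of direct classical simulation. Its *extent*, the squared $\ell_1$ norm of the coefficients, sets the postselection overhead of preparing it as a linear combination of unitaries (LCU). Small extent is known to imply small approximate rank. The converse is obstructed by cancellation, since a few terms can have an arbitrarily small sum. We prove a quasi-polynomial converse: every normalised $n$-mode state of Gaussian rank $r$ lies within distance $\epsilon$ of a vector of extent at most $\exp(\mathrm{polylog}(rn/\epsilon))$. No assumption is made on the coefficients or on the overlaps between terms. It follows that the normalised output of a free fermion stacked LCU with $l$ layers of $k$ terms, at any parameter values, is approximated by a single-layer LCU with success probability at least $\exp(-\mathrm{polylog}(k^ln/\epsilon))$. It also follows that every state with exponentially small Gaussian fidelity has Gaussian rank $\exp(n^{\Omega(1)})$, even at constant approximation error.

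## I. Introduction

Variational quantum circuits that provably avoid barren plateaus often turn out to be classically simulable [1]. Khatri, Zohren and Matos [2] proposed the stacked linear combination of unitaries (S-LCU) as a way of tuning between these properties. Their free fermion model, the FF-S-LCU, composes $l$ weighted sums of $k$ fermionic Gaussian unitaries. Its output has Gaussian rank at most $k^l$, and this number controls both the cost of direct simulation [3, 4] and the variance of the loss. They identify the postselection probability as a cost that remains to be controlled.

That cost is governed by a different measure, the Gaussian extent [3–5]. Sampling terms shows that small extent implies small approximate rank [6], and sampling also estimates the unnormalised FF-S-LCU loss classically [7]. Sampling says little about normalised states that arise from nearly complete cancellation, and nothing prevents training from reaching such states. The same difficulty appears in many-body theory: Hastings' energy bound for sums of Gaussian wavefunctions in the SYK model needs an assumption on the norm of the sum [8]. Can cancellation among a few Gaussian states produce something that no well-conditioned superposition approximates?

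Existing lower bounds on Gaussian rank do not decide this. Exponential bounds are known for tensor products of non-Gaussian states [9, 10], and for states whose magic Rényi entropy density exceeds a fixed threshold [11]. We are not aware of a general quasi-polynomial bound on Gaussian extent or fidelity in terms of rank. The relation between rank and fidelity has been studied for stabiliser states [12, 13], where the general fidelity bound of Ref. [13] decays at least exponentially in the rank.

We show that cancellation gains at most a quasi-polynomial. If a state has overlap $\epsilon$ with a normalised superposition of $r$ Gaussian states, then it has fidelity at least $\exp(-\mathrm{polylog}(rn/\epsilon))$ with a single Gaussian state. By duality, approximate rank and approximate extent determine each other up to a quasi-polynomial, also involving $n/\epsilon$. The result is an existence statement, and the power of the logarithm in our proof is large. On the states treated in Refs. [9–11] it is weaker than the exponential bounds proved there, but it requires no structure of the state.

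The main task is to find the Gaussian state, since the terms of the original sum may all be nearly orthogonal to the target. We start from the dimension count of Refs. [9, 10]. Using Krawtchouk polynomials, as in Delsarte's method [14], we convert it into a lower bound on a two-copy amplitude. The underlying two-copy symmetry is due to Bravyi [15], and is also behind recent Gaussianity tests [16–19], which concern acceptance probabilities close to one. Our amplitude is only inverse polynomial in $rn$. We show that it still identifies a Gaussian state relative to which the number of quasiparticles is halved, and we then iterate. The argument adapts reweighting from sum-of-squares rounding [20], and uses an anticommutator estimate of the kind found in Refs. [21, 22].

Section II fixes notation. Section III develops the two-copy amplitude, with proofs in the appendices. Section IV proves the main bounds and applies them to the FF-S-LCU.

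## II. Rank, Extent and Postselection

Let $c_1,\dots,c_{2n}$ be the Majorana operators on $n\ge2$ modes, let $c^S$ be the ordered product over $S\subseteq[2n]$, and let $P$ be the parity operator. A *Gaussian state* is the image of a computational basis state under a unitary in $U(1)\times\mathrm{Spin}(2n)$.

Among decompositions $\psi=\sum_i x_i\phi_i$ into Gaussian states, the *rank* $r(\psi)$ is the least number of terms, and the *extent* $\xi(\psi)$ is the least value of $(\sum_i|x_i|)^2$. We write $r_\epsilon$ and $\xi_\epsilon$ for their minima over vectors within distance $\epsilon$ of $\psi$. The *Gaussian fidelity* is

$$\mathcal F(\chi):=\max_{\phi\ \mathrm{Gaussian}}|\langle\phi|\chi\rangle|^2 .$$

An FF-S-LCU applies the operator

$$A=\prod_{j=1}^{l}\Big(\sum_{i=1}^k a_i^jU_i^j\Big),\qquad a_i^j\ge0,\quad\sum_i a_i^j=1,$$

to the vacuum, where each $U_i^j$ is Gaussian. It succeeds with probability $p_{\rm s}=\|A|0\rangle\|^2$. When $p_{\rm s}>0$, the normalised output has rank at most $k^l$ and extent at most $1/p_{\rm s}$. Conversely, an even state of extent $\xi$ is the output of a single layer with $p_{\rm s}=1/\xi$. The extent is therefore the least postselection overhead of any FF-S-LCU preparing the state.

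The term count places no lower bound on $p_{\rm s}$. As $s\to0$, the layer $\frac12(e^{sc_1c_3}-I)$ has $p_{\rm s}\to0$, and its normalised output becomes orthogonal to both of its terms.

### A. Quasiparticles

Each Gaussian state $\phi$ is the vacuum of annihilation operators $b_1,\dots,b_n$ that are linear in the Majorana operators. Let $N_\phi=\sum_ib_i^\dagger b_i$, with spectral projectors $\Pi^\phi_N$, $\Pi^\phi_{\le N}$ and $\Pi^\phi_{>N}$. An operator has *degree* at most $t$ if it is a combination of the $c^S$ with $|S|\le t$. Define

$$W_t(\psi):=\mathrm{span}\{c^S\psi:|S|\le t\}.$$

For Gaussian $\phi$, the space $W_t(\phi)$ is the range of $\Pi^\phi_{\le t}$.

Let $\mathcal C(R,t)$ be the set of vectors lying in $W_t(\phi_1)+\dots+W_t(\phi_R)$ for some Gaussian states $\phi_i$. We use three closure properties.

1. An operator of degree $s$ maps $\mathcal C(R,t)$ into $\mathcal C(R,t+s)$.
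2. For $z\ne0$, the operator $z^{N_\phi}$ preserves $\mathcal C(R,t)$. Indeed, it maps Gaussian states to multiples of Gaussian states, and conjugation by it preserves degree.
3. The projector $\Pi^\phi_N$ maps $\mathcal C(R,t)$ into $\mathcal C((n+1)R,t)$, because

$$\Pi^\phi_N=\frac1{n+1}\sum_{\omega^{n+1}=1}\omega^{N_\phi-N}.\tag{1}$$

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## III. The Two-Copy Amplitude

On two copies of the system, with Majorana operators $c_\mu\otimes I$ and $c'_\mu=P\otimes c_\mu$, the beam splitter is the unitary

$$B_\theta:=\exp\Big(\frac\theta2\sum_\mu c_\mu c'_\mu\Big)=\prod_\mu\Big(\cos\frac\theta2+\sin\frac\theta2\,c_\mu c'_\mu\Big).$$

Its generator is unchanged when the same orthogonal change of Majorana basis is made in both copies.

### A. From Rank to Two Copies

For unit vectors $\chi,\psi$ of the same parity, expanding the product gives

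$$g(\theta):=\langle\chi\otimes\psi|B_\theta|\psi\otimes\chi\rangle=\sum_{|S|\ \mathrm{even}}\Big(\cos\frac\theta2\Big)^{2n-|S|}\Big(\sin\frac\theta2\Big)^{|S|}\,|\langle\chi|c^S|\psi\rangle|^2.\tag{2}$$

Thus $0\le g\le1$. Low rank forces $g$ to be large at an angle whose order of magnitude we can prescribe.

**Lemma 1.** *Let $\chi$ and $\psi\in\mathcal C(R,t)$ be unit vectors of the same parity with $|\langle\chi|\psi\rangle|\ge1/2$. Suppose that $0<\beta\le1/100$, $\beta t\le1$ and $\beta^2n\ge C\ln(Rn)$, for a sufficiently large $C$. Then there is $\theta\in(0,\pi/2)$ with*

$$\frac{\beta}{\sqrt{\ln n}}\le\tan\theta\le20\beta,\qquad g(\theta)\ge(Rn)^{-C}.$$

The proof is in Appendix A.

### B. Expansion Around a Gaussian State

Fix a Gaussian state $\phi$. Write $(\alpha_1,\dots,\alpha_{2n})=(b_1^\dagger,\dots,b_n^\dagger,b_1,\dots,b_n)$, so that the ordered products $\alpha_S$ are the normal-ordered monomials. Put $z=\cos\theta$ and $\tau=\tan\theta$. Then

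$$B_\theta=\sum_hB^{(h)},\qquad B^{(h)}:=(z^{N_\phi}\otimes z^{N_\phi})\,\tau^h\sum_{|S|=h}\alpha_SP^h\otimes\alpha_S^\dagger.\tag{3}$$

For one mode, (3) is the directly checked identity

$$e^{\theta(b^\dagger b'-b'^\dagger b)}=z^{b^\dagger b+b'^\dagger b'}\big(1+\tau b^\dagger b'+\tau bb'^\dagger+\tau^2b^\dagger b\,b'^\dagger b'\big).$$

The general case is the product over modes.

**Lemma 2.** *(a) If unit vectors $u,v$ have definite parities, and at most $N$ and $N'$ quasiparticles respectively, then for every $\sigma>0$*

$$\sum_S\sigma^{|S|}|\langle u|\alpha_S|v\rangle|^2\le(1+\sigma^2)^{(N+N')/2}.$$

*Without the parity assumption, the bound holds with an extra factor $4$.*

*(b) Let $\tau\le1/40$, and let $u_1,\dots,u_4$ be unit vectors. If $u_3$ has at most $N$ quasiparticles and $u_2$ has at least $N'$, then*

$$|\langle u_1\otimes u_2|B^{(h)}|u_3\otimes u_4\rangle|\le(n+1)^2\exp\Big(-h+e^8\tau^2N-\frac{\tau^2N'}{16}\Big).$$

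The proof is in Appendix B. For $u,v$ of the same parity, contracting one copy gives the parity-preserving operator

$$F_{u,v}:=(\langle u|\otimes I)B_\theta(|v\rangle\otimes I)=\sum_{h\ \mathrm{even}}F^{(h)}_{u,v},$$

where $F^{(h)}_{u,v}$ is the contraction of $B^{(h)}$. For even $h$, the operator $B^{(h)}$ is symmetric under exchange of the copies. For four vectors of the same parity we therefore have

$$\langle u_2|F^{(h)}_{u_1,u_3}|u_4\rangle=\langle u_1|F^{(h)}_{u_2,u_4}|u_3\rangle.\tag{4}$$

### C. From High Moments to a Gaussian State

From now on, $L\ge\ln n$ is an integer exceeding a sufficiently large absolute constant, and

$$K:=L^6.$$

A *polynomial* is an operator $f=\sum_{|S|\le K}f_S\alpha_S$. We give it the norm

$$|f|^2:=\sum_S\tau^{-|S|}|f_S|^2.$$

By Lemma 2(a), a number-conserving polynomial satisfies $\|fv\|^2\le e^{\tau^2N}|f|^2$ on unit vectors with $N$ quasiparticles. The next lemma shows that a vector which nearly attains this bound has a component close to a new Gaussian state.

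**Lemma 3.** *Let $v$ be a unit vector with $N_\phi v=Nv$. Suppose that $N\ge K^{20}$ and that $J:=\tau^2N$ lies in $[L^4,400L^5]$. If a nonzero polynomial $f_0$ satisfies*

$$\|f_0v\|^2\ge e^{J-L^3}|f_0|^2,$$

*then there are a Gaussian state $\phi_1$ and an integer $N_1\le CN/\sqrt L$ with $\|\Pi^{\phi_1}_{\le N_1}v\|\ge e^{-K^{11}}$.*

The proof is in Appendix C. It reweights $v$ by low-degree operators until its moments stop growing. In the resulting state, even polynomials have small variance and moments approximately factorise. Large high moments then force large second moments, and hence a nearly pure covariance matrix.

## IV. Rank Controls Extent

### A. Halving the Quasiparticle Number

The component supplied by Lemma 3 is very small, and need not be correlated with the target. We repair both defects by choosing $v$ to be a singular vector of an operator $F_{u,u'}$, and then exchanging the two copies.

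**Lemma 4.** *Let $\chi$ and $\psi\in\mathcal C(R,t)$ be unit vectors, with $N_\phi\psi=N\psi$ for a Gaussian state $\phi$. Suppose that*

$$N\ge K^{20},\qquad\ln R\le2L^2,\qquad t\le K^3,\qquad\eta:=|\langle\chi|\psi\rangle|\ge e^{-L^{7/2}}.$$

*Then there are a unit vector $\psi'\in\mathcal C((n+1)R,t+K^2)$, a Gaussian state $\phi'$ and an integer $N'\le N/2$ such that*

$$N_{\phi'}\psi'=N'\psi',\qquad|\langle\chi|\psi'\rangle|\ge e^{-CL^2}\eta.$$

*Proof.* **Step 1: normalising the overlap.** Let $V_i$ be the intersection of $W_{iK}(\psi)$ with the range of $\Pi^\phi_N$. Let $\eta_i$ be the norm of the projection of $\chi$ onto $V_i$, so that $\eta=\eta_0\le\eta_1\le\dots\le1$. There is $i\le\log_2(1/\eta)$ with $\eta_{i+1}\le2\eta_i$. In particular, $(i+1)K\le K^2$.

Let $\psi_1$ and $\chi_1$ be the normalised projections of $\chi$ onto $V_i$ and $V_{i+1}$ respectively. Both have exactly $N$ quasiparticles, and $\langle\chi_1|\psi_1\rangle=\eta_i/\eta_{i+1}\ge1/2$. Moreover,

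$$|\langle\chi|u\rangle|\ge\eta\,|\langle\chi_1|u\rangle|\qquad\text{for all }u\in V_{i+1}.\tag{5}$$

**Step 2: a large singular value.** Apply Lemma 1 to $\chi_1,\psi_1$ with $\beta^2=L^5/N$. Its hypotheses hold because $\beta\le K^{-9}$ and $\beta^2n\ge L^5$. We obtain an angle with $J=\tau^2N\in[L^4,400L^5]$ for which $F:=F_{\chi_1,\psi_1}$ satisfies

$$\langle\psi_1|F|\chi_1\rangle=g(\theta)\ge e^{-CL^2}.$$

Expand around $\phi$, and put $\tilde F=\sum_{h\le K}F^{(h)}_{\chi_1,\psi_1}$. Lemma 2(b) gives $\|F-\tilde F\|\le e^{-K/2}$, and hence $\|\tilde F\|\le2$. By (3),

$$\tilde F=z^{N+N_\phi}f_0,\qquad f_0=\sum_{|S|\le K}\tau^{|S|}\langle\chi_1|\alpha_S|\psi_1\rangle\,\alpha_S^\dagger.$$

The polynomial $f_0$ commutes with $N_\phi$, and $|f_0|^2\le z^{-2N}$ by Lemma 2(a).

Let $s\ge e^{-CL^2}$ be the largest singular value of $\tilde F$ on the $N$-quasiparticle sector. Choose a unit vector $v$ in that sector with $\tilde F^\dagger\tilde Fv=s^2v$. Then

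$$\|f_0v\|^2=s^2z^{-4N}\ge s^2(1+\tau^2)^N|f_0|^2\ge e^{J-L^3}|f_0|^2,$$

so Lemma 3 applies to $v$.

**Step 3: localising the singular vector.** Set $y_0=\Pi^{\phi_1}_{\le N_1}v$ and $y_j=(\tilde F^\dagger\tilde F)^jy_0$. By the closure properties, $y_j\in\mathcal C(1,N_1+2jK)$. For $j_*=2K^{11}$,

$$\|y_{j_*}\|\ge\langle v|y_{j_*}\rangle=s^{2j_*}\|y_0\|^2\ge(s^2/e)^{j_*}.$$

Since $\|y_0\|\le1$, some $j<j_*$ satisfies $\|y_{j+1}\|\ge(s^2/e)\|y_j\|$. Put $y=y_j/\|y_j\|$. Then $\|\tilde Fy\|\ge s^2/(2e)$, and so $\|Fy\|\ge s^2/6$. Also, $y$ has at most

$$N_2:=N_1+4K^{12}\le CN/\sqrt L$$

quasiparticles relative to some Gaussian state $\phi_2$. Put $y'=Fy/\|Fy\|$. Both $y$ and $y'$ have the parity of $\psi$.

**Step 4: exchanging the copies.** Let $\zeta=F_{y',y}\psi_1$. It has norm at most one, and (4) gives

$$\langle\chi_1|\zeta\rangle=\langle y'|F|y\rangle\ge s^2/6.$$

We expand $\zeta$ in two ways. Around $\phi_2$, Lemma 2(b) with $u_3=y$ gives

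$$\|\Pi^{\phi_2}_{>N/2}\zeta\|\le2(n+1)^2\exp\big(CJ/\sqrt L-J/32\big)\le e^{-J/40}.\tag{6}$$

Around $\phi$, let $\tilde\zeta=\sum_{h\le K}F^{(h)}_{y',y}\psi_1$. Equation (4) and Lemma 2(b) with $u_3=\psi_1$ give $\|\zeta-\tilde\zeta\|\le e^{-K/2}$. The vector $\tilde\zeta$ is a combination of the $N_\phi$-eigenvectors $\alpha_S^\dagger\psi_1$ with $|S|\le K$. Hence $\tilde\zeta\in\mathcal C(R,t+K^2)$ and $\Pi^\phi_N\tilde\zeta\in V_{i+1}$.

By (5), $|\langle\chi|\Pi^\phi_N|\tilde\zeta\rangle|\ge\eta s^2/7$. By (1), there is a root of unity $\omega$ for which $\zeta'=\omega^{N_\phi}\tilde\zeta$ satisfies

$$|\langle\chi|\zeta'\rangle|\ge\eta s^2/7.$$

Put $\phi'=\omega^{N_\phi}\phi_2$. By (6), $\|\Pi^{\phi'}_{>N/2}\zeta'\|\le2e^{-L^4/40}$, which is at most $\eta s^2/56$ for large $L$. Some $N'\le N/2$ therefore satisfies

$$|\langle\chi|\Pi^{\phi'}_{N'}|\zeta'\rangle|\ge\frac{\eta s^2}{8(n+1)}.$$

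The vector $\Pi^{\phi'}_{N'}\zeta'$ has norm at most $2$ and lies in $\mathcal C((n+1)R,t+K^2)$. Its normalisation is the required $\psi'$. ∎

### B. The Main Bounds

For a sufficiently large absolute constant $C_0$, define the quasi-polynomial function

$$Q(x):=\exp\big(C_0(\ln x)^{121}\big).$$

**Theorem 1.** *Let $\chi,\psi$ be unit vectors on $n\ge2$ modes. If $\psi$ has Gaussian rank at most $r$ and $|\langle\chi|\psi\rangle|\ge\epsilon>0$, then*

$$\mathcal F(\chi)\ge\frac1{Q(rn/\epsilon)}.$$

*Proof.* Let $L$ be the larger of $\lceil\ln(rn/\epsilon)\rceil$ and the absolute constant required above. Project $\psi$ onto a suitable particle-number sector and normalise. This gives a vector in $\mathcal C((n+1)r,0)$ whose overlap with $\chi$ is at least $\epsilon/(n+1)$.

Apply Lemma 4 repeatedly while the quasiparticle number is at least $K^{20}$. There are at most $\log_2n\le3L/2$ applications. Throughout,

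$$\ln R\le L+(3L/2+1)\ln(n+1)\le2L^2,\qquad t\le3LK^2/2\le K^3,$$

and the overlap is at least $e^{-CL^3}\ge e^{-L^{7/2}}$. The hypotheses of Lemma 4 therefore remain valid.

We finish with a unit vector that has overlap at least $e^{-CL^3}$ with $\chi$, and exactly $N<K^{20}$ quasiparticles relative to some Gaussian state. That sector has an orthonormal basis of $\binom nN\le e^{LK^{20}}$ Gaussian states. Hence $\mathcal F(\chi)\ge\exp(-CL^3-L^{121})$. Finally, $L\le C\ln(rn/\epsilon)$. ∎

By continuity, the theorem also holds when $\psi$ is a limit of vectors of rank $r$. Read in reverse, it says that if $\mathcal F(\chi)\le e^{-\Phi}$, then every unit vector with overlap at least $\epsilon$ with $\chi$ has rank

$$r\ge\frac\epsilon n\exp\big((\Phi/C_0)^{1/121}\big).$$

**Theorem 2.** *Let $\psi$ be a unit vector of Gaussian rank at most $r$ on $n\ge2$ modes, let $0<\epsilon\le1$, and write $Q=Q(rn/\epsilon)$. Then $\xi_\epsilon(\psi)\le Q$. Moreover, $\psi$ is within distance $2\epsilon$ of a sum of at most $\lceil Q/\epsilon^2\rceil$ Gaussian states whose coefficients have $\ell_1$ norm at most $\sqrt Q$.*

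*Proof.* Theorem 1 gives $|\langle\chi|\psi\rangle|\le\epsilon+\sqrt{Q\,\mathcal F(\chi)}$ for every unit vector $\chi$. The right side is the support function of the compact convex set

$$\{u+u':\ \|u\|\le\epsilon,\ \xi(u')\le Q\}.$$

This set therefore contains $\psi$.

The second claim is the sparsification argument of Ref. [6]. Write $u'=\sum_ix_i\phi_i$ with $x_i\ge0$ and $\|x\|_1^2\le Q$. Sample $\|x\|_1\phi_i$ with probability $x_i/\|x\|_1$. The mean of $\lceil Q/\epsilon^2\rceil$ independent samples has expected squared distance at most $\epsilon^2$ from $u'$. ∎

Applying Theorem 2 to a normalised low-rank approximation gives the second inequality below. The first is the known sparsification bound.

> **Result 1: Approximate rank and approximate extent**
>
> For every unit vector $\psi$ on $n\ge2$ modes and every $0<\epsilon\le1/2$,
>
> $$r_{2\epsilon}(\psi)\le\big\lceil\xi_\epsilon(\psi)/\epsilon^2\big\rceil,\qquad\xi_{3\epsilon}(\psi)\le4\,Q\big(r_\epsilon(\psi)\,n/\epsilon\big).$$

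### C. FF-S-LCU Costs: Classical and Quantum

Theorem 2 applies to the normalised output $\psi$ of an FF-S-LCU, with $r=k^l$. Since $\psi$ is even, odd terms can be dropped from the approximating sum. For $\epsilon\le1/4$ that sum has norm at least $1/2$, and it defines a single-layer LCU.

Theorem 1 also compares $\psi$ with individual Gaussian states under arbitrary tests. Let $0\le E\le I$ and $p=\langle\psi|E|\psi\rangle>0$. The vector $\chi=E\psi/\|E\psi\|$ has overlap at least $p$ with $\psi$. Cauchy–Schwarz and $\|E\psi\|\ge p$ give $|\langle\phi|\chi\rangle|^2\le\langle\phi|E|\phi\rangle/p$ for every Gaussian $\phi$.

> **Result 2: The FF-S-LCU at arbitrary parameters**
>
> Let $\psi$ be the normalised output of an FF-S-LCU on $n\ge2$ modes, with $l$ layers of $k$ terms, vacuum input and any $p_{\rm s}>0$.
>
> - For $0<\epsilon\le1/4$ and $Q=Q(k^ln/\epsilon)$, there is a single-layer free fermion LCU with at most $\lceil Q/\epsilon^2\rceil$ terms and success probability at least $1/(4Q)$, whose normalised output is within $4\epsilon$ of $\psi$.
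> - If $\psi$ passes a test with probability $p>0$, then some Gaussian state passes it with probability at least $p/Q(k^ln/p)$.

The term count is in turn limited by trainability. Consider the unnormalised cost $m=\langle0|A^\dagger OA|0\rangle$ under the Haar and Dirichlet initialisation of Ref. [2]. Their first-moment formula gives $\mathbb E[p_{\rm s}]=(2/(k+1))^l\le k^{-l/2}$. Since $|m|\le\|O\|p_{\rm s}$ and $p_{\rm s}\le1$,

$$\mathrm{Var}[m]\le\|O\|^2k^{-l/2}.$$

If $\mathrm{Var}[m]/\|O\|^2$ is at least inverse polynomial in $n$, then $k^l$ is polynomial. For inverse-polynomial $\epsilon$ and $p$, all overheads in Result 2 are then quasi-polynomial in $n$, at every parameter value that training can reach.

## V. Discussion: Scope and Limitations

The bounds use no distribution over parameters. They therefore cover the correlated initialisations and layerwise training proposed in Ref. [2]. They also cover other low-rank ansätze, such as sums of non-orthogonal Slater determinants. For example, take $E$ to be the projector onto a low-energy space of any Hamiltonian. If all Gaussian states have exponentially small weight there, then no quasi-polynomial number of them can be combined into a trial state with inverse-polynomial weight there.

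There are three limitations. First, the exponent $121$ has not been optimised, and Theorem 1 improves on the trivial bound $\mathcal F\ge2^{-n}$ only when $\ln(r/\epsilon)$ is at most a small power of $n$. Second, the proof optimises over many-body states, and does not give an efficient algorithm for finding the new decomposition. Third, we bound the approximate extent. Whether the exact extent obeys a similar bound remains open.

## VI. Conclusion

We have shown that approximate Gaussian rank and approximate Gaussian extent are quasi-polynomially related. For free fermion LCUs, this ties the term count that governs direct classical simulation to the least postselection overhead with which the same state can be approximately prepared. The success probability of a particular stacked circuit may be arbitrarily small, but its output is always close to a superposition whose conditioning is controlled by $k^l$, $n$ and the accuracy. It remains to determine whether the relation is polynomial, and whether such a superposition can be found efficiently.

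## Appendix A: Proof of Lemma 1

For $0\le i\le n$, define $\theta_i\in[0,\pi]$ by $\sin^2(\theta_i/2)=i/n$, and put

$$\Sigma_i=\sum_{|S|=2i}|\langle\chi|c^S|\psi\rangle|^2.$$

A binomial variable with parameters $(n,i/n)$ equals $i$ with probability at least $1/(n+1)$. Keeping only degree $2i$ in (2) therefore gives

$$\Sigma_i\le(n+1)\binom ni\,g(\theta_i).$$

**Dimension count.** The map $\mathcal T(Y)=\frac1{2n}\sum_\mu c_\mu Yc_\mu$ multiplies each $c^S$ with $|S|=2i$ by $1-2i/n=\cos\theta_i$. For a real univariate polynomial $p$, let $Y=p(\mathcal T)(|\psi\rangle\langle\chi|)$. Then

$$\operatorname{tr}Y=p(1)\langle\chi|\psi\rangle,\qquad\|Y\|_2^2=2^{-n}\sum_ip(\cos\theta_i)^2\,\Sigma_i,$$

and the range of $Y$ lies in $W_{\deg p}(\psi)$. The inequality $|\operatorname{tr}Y|^2\le\operatorname{rank}(Y)\|Y\|_2^2$ gives

$$\frac{p(1)^2}4\le R\sum_{h\le t+\deg p}\binom nh\cdot(n+1)\sum_i2^{-n}\binom ni\,p(\cos\theta_i)^2g(\theta_i).\tag{A1}$$

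**Choice of polynomial.** Let $u=\lfloor n(1-\beta)/2\rfloor$. The hypotheses imply $2/n\le\beta/2$. Hoeffding's inequality and the ratios of consecutive binomial coefficients give, for every $s\ge0$,

$$\binom nu\le2^ne^{-\beta^2n/2},\qquad\sum_{h\le u+s}\binom nh\le(n+1)\binom nu e^{3\beta s}.$$

Let $\mathcal K(\cos\theta_i)$ be the value of the $u$-th elementary symmetric polynomial at a vector in $\{\pm1\}^n$ with $i$ minus signs. This defines a Krawtchouk polynomial of degree $u$, with $|\mathcal K(\cos\theta_i)|\le\mathcal K(1)=\binom nu$. By orthogonality of monomials on the cube, the numbers

$$\pi_i=2^{-n}\binom ni\mathcal K(\cos\theta_i)^2\Big/\binom nu$$

sum to one. They also satisfy $\pi_i\le n^ie^{-\beta^2n/2}$.

Let $q=\lfloor1/(3\beta)\rfloor$. The Dirichlet kernel

$$\mathcal D(\cos\theta)=\frac{\sin((2q+1)\theta/2)}{(2q+1)\sin(\theta/2)}$$

is a polynomial of degree $q$, with $|\mathcal D|\le\mathcal D(1)=1$ on $[-1,1]$. Its modulus is at most $1/3$ when $\sin(\theta/2)\ge9\beta$.

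Take $p=\mathcal K\mathcal D^D$ with $D=\lceil\ln(16e^3R(n+1)^2)\rceil$. Since $3\beta(t+qD)\le3+D$, inequality (A1) yields

$$4e^{-2D}\le\sum_i\pi_i\,\mathcal D(\cos\theta_i)^{2D}g(\theta_i).$$

Terms with $\sin(\theta_i/2)>9\beta$ contribute at most $9^{-D}\le e^{-2D}$. Terms with $\sin(\theta_i/2)<\beta/(2\sqrt{\ln n})$ contribute at most $(n+1)e^{-\beta^2n/4}\le e^{-2D}$, by the hypothesis on $\beta^2n$. Some remaining angle therefore has $g(\theta_i)\ge2e^{-2D}\ge(Rn)^{-C}$. As $\beta\le1/100$, its tangent lies in the stated interval. ∎

## Appendix B: Proof of Lemma 2

(a) Take $\tan\theta=\sigma$. By (3), the sum equals, up to sign,

$$\langle u\otimes v|(z^{-N_\phi}\otimes z^{-N_\phi})B_\theta|v\otimes u\rangle.$$

Since $B_\theta$ is unitary, its modulus is at most $z^{-N-N'}$. For vectors without definite parity, split each into its two parity components and use the triangle inequality for the square root of the sum.

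(b) First suppose that each $u_i$ has exactly $n_i$ quasiparticles. The amplitude vanishes unless $n_1+n_2=n_3+n_4$ and $n_1\le n_3+h$. For any $\sigma,\sigma'>0$, Cauchy–Schwarz and part (a) bound it by

$$\Big(\frac{\tau^2}{\sigma\sigma'}\Big)^{h/2}\Big(\frac{1+\sigma^2}{1+\tau^2}\Big)^{(n_1+n_3)/4}\Big(\frac{1+\sigma'^2}{1+\tau^2}\Big)^{(n_2+n_4)/4}.$$

Choose $\sigma^2=2e^8\tau^2$ and $\sigma'^2=\tau^2/2$. The three factors are then at most

$$e^{-2h},\qquad e^{e^8\tau^2(n_3+h/2)},\qquad e^{-\tau^2n_2/16}.$$

Since $e^8\tau^2\le2$, their product is at most $\exp(-h+e^8\tau^2n_3-\tau^2n_2/16)$. Decomposing each of four general vectors into number sectors costs a factor $\sqrt{n+1}$. ∎

## Appendix C: Proof of Lemma 3

The hypotheses give $\tau^2\le K^{-19}$, so $\delta:=K\tau\le K^{-8}$. Define the vector of moments

$$M(u,w):=\big(\tau^{|S|/2}\langle u|\alpha_S|w\rangle\big)_{|S|\le K},\qquad\text{so that}\quad\|M(u,w)\|=\max_{|f|\le1}|\langle u|f|w\rangle|.$$

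Note that $|f^\dagger|=|f|$ for every polynomial.

### 1. Choice of state

Put $X=(2n+1)^K$. Let $\mathcal A_t$ consist of the linear combinations of products of at most $tK$ operators $\alpha_\mu$, with coefficient $\ell_1$ norm at most $X^t$. Then $\mathcal A_s\mathcal A_t\subseteq\mathcal A_{s+t}$, and every polynomial with $|f|\le1$ lies in $\mathcal A_1$. Define

$$\mathcal B_t=\{Yv:\ Y\in\mathcal A_t,\ \|Yv\|\le1\},\qquad\lambda_t=\max_{w\in\mathcal B_t}\|M(w,w)\|^2\ge1.$$

The sets $\mathcal B_t$ are increasing, compact and absolutely convex. Their elements need not have definite parity. Polarisation gives $\|M(u,w)\|\le4\sqrt{\lambda_t}$ for $u,w\in\mathcal B_t$.

If $u\in\mathcal B_t$ and $|f|\le1$, then either $\|fu\|\le1$ or $fu/\|fu\|\in\mathcal B_{t+1}$. Hence, for every polynomial,

$$\|fu\|\le4\sqrt{\lambda_{t+1}}\,|f|\qquad(u\in\mathcal B_t).\tag{C1}$$

In particular, $\lambda_1\ge e^{J-L^3}/16$.

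For $t\le K^9$, vectors in $\mathcal B_t$ have at most $N+K^{10}$ quasiparticles. Lemma 2(a) then gives $\|M(w,w)\|^2\le4e^{J+1}\|w\|^4$. Thus $\lambda_{K^9}/\lambda_1\le e^{2L^3}$, whereas $(1+K^{-8})^{K^9/7}\ge e^{K/8}$. There is consequently a $t$ with $1\le t\le K^9-6$ and

$$\lambda:=\lambda_{t+6}\le(1+K^{-8})\lambda_t.$$

By the same upper bound, a maximiser for $\lambda_t$ has norm at least $e^{-L^3}\ge1/X$. Its normalisation $w$ satisfies

$$w\in\mathcal B_{t+1},\qquad\|w\|=1,\qquad(1-K^{-8})\lambda\le\|M(w,w)\|^2\le\lambda.\tag{C2}$$

From now on, $\langle\cdot\rangle$ denotes the expectation in $w$.

### 2. Products of polynomials

Let $D_i$ be the left Grassmann derivative with respect to $b_i^\dagger$, acting on normal-ordered polynomials. Let $D_I$ be the ordered product over $I\subseteq[n]$. A monomial survives at most $K^s$ derivatives of order $s$, so

$$\sum_{|I|=s}|D_If|^2\le\delta^s|f|^2.$$

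Inverting Wick's theorem expresses the normal-ordered product through operator products:

$${:}f^\dagger f'{:}=\sum_{I\subseteq[n]}(-1)^{|I|}(D_If)^\dagger(D_If').\tag{C3}$$

Between vectors in $\mathcal B_{t+5}$, the terms with $|I|=s$ contribute at most $16\lambda\delta^s|f||f'|$, by (C1) and Cauchy–Schwarz.

If $f$ is even, then ${:}ff'{:}={:}f'f{:}$. Matrix elements of $[f,f']$ between such vectors are therefore at most $C\delta\lambda|f||f'|$. Maximising over $f'$ gives

$$\|M(u,fu')-M(f^\dagger u,u')\|\le C\delta\lambda|f|\qquad(u,u'\in\mathcal B_{t+5}).\tag{C4}$$

If $T$ is odd, then ${:}T^\dagger T{:}+{:}TT^\dagger{:}=0$. Expanding both terms by (C3) and using $TT^\dagger\ge0$ gives

$$\|Tw\|^2\le\sum_i\Big(\|(D_iT)w\|^2+\|(D_iT^\dagger)w\|^2\Big)+C\delta^2\lambda|T|^2.\tag{C5}$$

In particular $\|Tw\|^2\le C\delta\lambda|T|^2$, so the odd-degree part of $M(w,w)$ has squared norm at most $C\delta\lambda$.

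### 3. Even polynomials have small variance

We claim that every even polynomial satisfies

$$\|(f-\langle f\rangle)w\|^2\le CK^{-2}\lambda|f|^2.\tag{C6}$$

It suffices to treat Hermitian $f$ with $|f|\le1$. Put $H=(f-\langle f\rangle)/(8\sqrt\lambda)$. By (C1) and convexity, $H$ maps $\mathcal B_{t'}$ into $\mathcal B_{t'+1}$ for $t'\le t+5$. With $s=K^{-2}$, let

$$w_\pm=\big(1\pm sH-s^2H^2/2\big)w.$$

The square of the bracket is $1\pm(2sH-s^3H^3)+s^4H^4/4$. Hence the average of $\|w_+\|^4$ and $\|w_-\|^4$ is $1+O(s^4)$. Moving each factor $H$ to the second argument with (C4) gives

$$M(w_\pm,w_\pm)=M(w,w)\pm\Delta+O\big((s^4+\delta)\sqrt\lambda\big),$$

where $\Delta=2sM(w,Hw)-s^3M(w,H^3w)$.

The normalisations of $w_\pm$ lie in $\mathcal B_{t+4}$, so $\|M(w_\pm,w_\pm)\|^2\le\lambda\|w_\pm\|^4$. Averaging over the sign and using (C2) gives $\|\Delta\|^2\le CK^{-8}\lambda$. Thus $\|M(w,Hw)\|\le CK^{-2}\sqrt\lambda$. The claim follows from

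$$\|(f-\langle f\rangle)w\|^2=8\sqrt\lambda\,\langle fH\rangle\le8\sqrt\lambda\,\|M(w,Hw)\|.$$

### 4. The second moments are large

Define

$$\mathcal P_h=\sum_{|S|=h}|\langle\alpha_S\rangle|^2,\qquad f=\sum_{|S|\le K,\ |S|\ \mathrm{even}}\tau^{|S|}\,\overline{\langle\alpha_S\rangle}\,\alpha_S.$$

The polynomial $f$ is Hermitian. By (C2) and the bound on the odd part,

$$\lambda':=\langle f\rangle=|f|^2\in\big[(1-CK^{-8})\lambda,\ \lambda\big].$$

**The mean degree is large.** Let $\bar h$ be the mean of the distribution $\tau^h\mathcal P_h/\lambda'$ on even $h\le K$. For $x>0$, Jensen's inequality and Lemma 2(a) with $\sigma=\tau e^{-x}$ give

$$\lambda'e^{-x\bar h}\le4\exp(Je^{-2x}+1).$$

Since $\lambda'\ge e^{J-L^3}/32$, we obtain $x\bar h\ge2Jx(1-x)-2L^3$. Taking $x=L^{-1/2}$ and using $J\ge L^4$ gives

$$\bar h\ge2J(1-2L^{-1/2}).\tag{C7}$$

**Bounding the mean degree by derivatives.** The map $f\mapsto\sum_ib_i^\dagger D_if$ multiplies each monomial by its number of creation operators. Taking adjoints exchanges creation and annihilation operators and preserves $|\langle\alpha_S\rangle|$. Therefore

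$$\frac{\bar h\lambda'}2=\sum_i\langle b_i^\dagger D_if\rangle\le\sqrt{\langle N_\phi\rangle}\,\Big(\sum_i\|(D_if)w\|^2\Big)^{1/2}.\tag{C8}$$

Apply (C5) to each $T=D_if$. Then apply (C6) to the even polynomials $D_jD_if$ and $D_j((D_if)^\dagger)$, whose squared norms sum to at most $2\delta^2\lambda$. The two errors total at most $C(\delta^3+K^{-2}\delta^2)\lambda^2\le C\tau^2\lambda^2$. Hence

$$\sum_i\|(D_if)w\|^2\le\sum_{i,j}\Big(|\langle D_jD_if\rangle|^2+|\langle D_j((D_if)^\dagger)\rangle|^2\Big)+C\tau^2\lambda^2.$$

Let $f_-$ be the part of $f$ of degree at most $K-2$. The definition of $f$ gives

$$|\langle D_jD_if\rangle|=\tau^2|\langle{:}b_i^\dagger b_j^\dagger f_-{:}\rangle|,\qquad|\langle D_j((D_if)^\dagger)\rangle|=\tau^2|\langle{:}b_j^\dagger b_if_-{:}\rangle|.$$

Each pair of creation operators occurs twice in the sum, and contributes the same modulus as its adjoint pair of annihilation operators. Thus

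$$\sum_i\|(D_if)w\|^2\le\tau^4\sum_{|S|=2}|\langle{:}\alpha_Sf_-{:}\rangle|^2+C\tau^2\lambda^2.\tag{C9}$$

**Factorisation.** Let $q=\sum_{|S|=2}q_S\alpha_S$ with $\sum_S|q_S|^2=1$. Lemma 2(a) with $\sigma^2=1/N$ gives $\|qw\|\le C\sqrt N$. For nonempty $I$, the operators $D_Iq$ are linear or scalar, and their squared operator norms sum to at most $C$. Equations (C3), (C1) and (C6) therefore give

$$|\langle{:}q^\dagger f_-{:}\rangle|\le|\langle q^\dagger f_-\rangle|+C\sqrt\delta\,\lambda\le\lambda\big(\sqrt{\mathcal P_2}+C\sqrt N/K\big).$$

Maximising over $q$ bounds the square root of the sum over $|S|=2$ in (C9) by the same quantity. Combining this with (C7) and (C8) yields

$$J(1-CL^{-1/2})\le\sqrt{N+K^{10}}\,\Big(\tau^2\sqrt{\mathcal P_2}+C\tau^2\sqrt N/K+C\tau\Big).$$

Dividing by $J=\tau^2N\ge L^4$, we conclude that

$$\mathcal P_2\ge N(1-CL^{-1/2}).\tag{C10}$$

### 5. The new Gaussian state

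Let $\gamma_{\mu\nu}=\langle\alpha_\mu^\dagger\alpha_\nu\rangle$ be the generalised one-particle density matrix [23]. The anticommutation relations and (C10) give

$$\operatorname{tr}(\gamma-\gamma^2)=2\big(\langle N_\phi\rangle-\mathcal P_2\big)\le CN/\sqrt L.$$

A Bogoliubov transformation diagonalises $\gamma$, with eigenvalues $\nu_i$ and $1-\nu_i$, where $\nu_i\le1/2$ are the occupations of the new modes. Their vacuum $\phi_1$ satisfies

$$\langle N_{\phi_1}\rangle=\sum_i\nu_i\le\operatorname{tr}(\gamma-\gamma^2).$$

By Markov's inequality, $\|\Pi^{\phi_1}_{\le N_0}w\|\ge1/2$ for some integer $N_0\le CN/\sqrt L$.

Finally, $w=Yv$ for an operator $Y$ of degree at most $K^{10}$ and norm at most $X^{K^9}\le e^{K^{11}}/2$. Such an operator changes $N_{\phi_1}$ by at most $K^{10}$. With $N_1=N_0+K^{10}\le CN/\sqrt L$, we obtain $\|\Pi^{\phi_1}_{\le N_1}v\|\ge e^{-K^{11}}$. ∎
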